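\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\B}{\mathcal{B}}

\title{A threshold of $M+1$ events per subject for generic additive shape invariant models with dependent latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spike train often superposes several responses, each with its own unknown latency. We ask how much must be observed from each subject in order to learn these responses from a large population. We consider $K$ clusters, $M\ge2$ circularly shifted components per cluster, an unknown joint law of the latencies, and no randomization of the stimuli. The target is the first $L$ Fourier coefficients of the components, up to shifts and relabeling, for any sufficiently large fixed $L$. For generic components and latency laws, moments of order at most $M+1$ identify the target, whatever the value of $K$. Moments of order at most $M$ do not when the latencies have a density bounded below on the torus. For $n$ Poisson processes with exposure $\epsilon\le1$, the minimax error over bounded classes separated from the exceptional set is of order $\min\{1,(n\epsilon^{M+1})^{-1/2}\}$. Without the Poisson assumption, exactly $M+1$ trials per subject are needed on these classes. At a fixed Poisson exposure, we also obtain pointwise $\sqrt n$-consistency from one trial per subject, with explicit non-degeneracy and compactness conditions in place of genericity.
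\end{abstract}

\section{Introduction}

Recordings of neural activity contain ever more neurons, but a single neuron may fire only a few times under a given condition. Hospital admissions and purchases have the same structure, with many subjects and few events per subject. \citet{ZC} proposed the additive shape invariant mixture model for such recurrent events. A subject belongs to one of $K$ clusters, and its intensity is a sum of $M$ cluster-specific components, each delayed by a subject-specific latency. They showed that the intensities identify the components when stimulus times are randomized. They left the statistical theory of the model open.

The main obstacle to such a theory is that the intensities are not observed. Every new subject brings $M$ new latencies and a bounded amount of data. Even for one noisy curve per subject, the shifts cannot be estimated consistently by adding subjects \citep{BC}. Moreover, the latencies of one subject are likely to be dependent, since a neuron that is slow to respond to one stimulus may be slow to respond to the next.

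Existing theory mostly treats observations that contain one shifted signal. \citet{BG} and \citet{BGKM} obtain minimax rates when the law of the shift is known, and \citet{BGe} let the amount of data per curve grow. For an unknown law, second moments identify one signal under non-degeneracy conditions \citep{Kot,Abbe,AG}. Third moments identify a generic signal under uniform shifts \citep{Perry}, and have been used to separate mixtures of signals \citep{Boumal,Band23}. Sums of separately shifted signals appear in shifted factor analysis \citep{HHL}, where the shifts are fitted one observation at a time. None of these results covers a sum whose shifts have an unknown joint law and cannot be fitted individually.

In this paper, we show that the threshold for this problem is $M+1$ events per subject. The statement concerns circular shifts, generic parameters, and a large fixed number of Fourier coefficients. The threshold grows with the number of overlapping components and does not depend on the number of clusters. In the minimax sense, the effective sample size is the number of subjects with more than $M$ events.

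Section~\ref{sec:model} presents the model and the identifiability threshold. Section~\ref{sec:est} gives the minimax rate, the number of trials needed without a Poisson assumption, and an estimator that does not rely on genericity. Section~\ref{sec:disc} discusses the limits of these results. All proofs are in the Supplementary Materials.

\section{Additive shape invariant mixture model}\label{sec:model}

\subsection{Model}

Fix $K\ge1$ and $M\ge2$, and let $\T=\mathbb R/2\pi\Z$. A subject has a label $z\in[K]$ and latencies $v\in\T^M$, with an unknown joint law $G$. Its intensity is
\begin{equation}\label{model}
\lambda(t)=a_z+\sum_{m\in[M]}f_{z,m}(t-v_m)\ \ge0,\qquad t\in\T,
\end{equation}
where the components $f_{k,m}$ are bounded real functions. With fixed stimulus times and no censoring, the model of \citet{ZC} is the special case in which the components and latencies have short supports, so that nothing wraps around the circle.

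For an integer frequency $x$, let $Y(x)=(2\pi)^{-1}\int\lambda(t)e^{-\ii xt}\,dt$, and let $\phi_{k,m}(x)$ be the corresponding coefficient of $f_{k,m}$. Then
\[
Y(0)=b_z,\qquad Y(x)=\sum_{m\in[M]}\phi_{z,m}(x)e^{-\ii xv_m}\quad(x\ne0),
\]
where $b_k=a_k+\sum_m\phi_{k,m}(0)$ is the mean rate of cluster $k$. As in the algorithm of \citet{ZC}, we truncate at a fixed frequency $L$. The target is
\[
\theta=(\theta_1,\dots,\theta_K),\qquad \theta_k=\bigl(b_k,\ (\phi_{k,m}(x))_{m\in[M],\,x\in[L]}\bigr).
\]
The components need not be smooth or band-limited. Let $d(\theta,\theta')$ be the largest coordinatewise distance between $\theta$ and $\theta'$, minimized over permutations of the clusters, permutations of the components within each cluster, and shifts $\phi_{k,m}(x)\mapsto e^{-\ii xu_{k,m}}\phi_{k,m}(x)$. Thus $d$ measures both the components and their grouping into clusters.

\subsection{Identifiability}

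For $h\in\Z^M$, put $g_k(h)=\E[\mathbf 1(z=k)e^{-\ii h\cdot v}]$. For non-zero frequencies $x_1,\dots,x_r$,
\begin{equation}\label{mom}
\E\prod_{p=1}^rY(x_p)=\sum_{k\in[K]}\ \sum_{\mu:[r]\to[M]}g_k(h^\mu)\prod_{p=1}^r\phi_{k,\mu(p)}(x_p),
\qquad h^\mu_m=\sum_{p:\,\mu(p)=m}x_p .
\end{equation}
An additional factor $Y(0)$ multiplies the $k$-th summand by $b_k$. By a \emph{moment} we always mean such an expectation with all frequencies in $[-L,L]$.

Let $\m(\theta,g)$ be the vector of moments of order at most $M+1$ whose frequencies have a non-zero sum. It depends on $G$ only through the finite vector
\[
g=\bigl(g_k(h):k\in[K],\ 0<\|h\|_\infty\le(M+1)L\bigr),\qquad g_k(-h)=\overline{g_k(h)}.
\]
We regard $(\theta,g)$ as a point of a finite-dimensional real vector space.

\begin{theorem}\label{thm:id}
For every $K\ge1$ and $M\ge2$, there is an $L_0$ such that the following statements hold for each $L\ge L_0$.
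\begin{enumerate}[label=(P\arabic*),ref=P\arabic*]
\item\label{P1} There is a non-zero polynomial $\Delta(\theta,g)$ with the following property. If $\Delta(\theta,g)\neq0$, then every model of the form \eqref{model} with the same moments of order at most $M+1$ has a target $\theta'$ with $d(\theta,\theta')=0$.
\item\label{P2} Suppose that $\phi_{k,m}(x)\ne0$ for all $k$, $m$ and $x\in[L]$, that $\lambda$ is bounded away from zero, and that $G$ has a density bounded away from zero on $[K]\times\T^M$. Then every $\theta'$ that is close enough to $\theta$ and has the same mean rates is the target of a model with the same moments of order at most $M$.
\end{enumerate}
\end{theorem}

The competing model in \ref{P1} is unrestricted. It may have zero or repeated components, empty clusters, or a singular latency law. Statement~\ref{P2} says that the lower moments place no local restriction at all on the components.

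We call a parameter \emph{generic} if $\Delta\neq0$. This excludes a closed null set of vectors $(\theta,g)$. The notion remains meaningful under the support restrictions of \citet{ZC}. Indeed, trigonometric monomials are linearly independent on any interval or cube, so the vectors $(\theta,g)$ allowed by those restrictions still form a set with non-empty interior.

The threshold comes from the pigeonhole principle. In a moment of order $M$, each frequency can be assigned to a different component, and the arbitrary function $g_k$ can then absorb any change in $\phi$. In a moment of order $M+1$, two frequencies must share a component, so they enter $g_k$ only through their sum. The difficulty is that all $\binom{M+1}{2}$ possible pairs contribute to the same moment. We eliminate all pairs but one with a difference operator, and then compare dimensions.

\subsection{Connections with existing models}

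For $M=1$ and Gaussian noise, \eqref{model} is the heterogeneous multi-reference alignment model \citep{Boumal,Perry}. In that literature, the sample complexity at weak signal is governed by the lowest moment order that identifies the parameter \citep{BNR,Band23,BBE}. Theorem~\ref{thm:id} finds this order for sums with dependent shifts. Theorem~\ref{thm:rate} below applies the same principle to event data. Removing subject-specific parameters through moment restrictions is also the idea of functional differencing for panel data \citep{Bon}.

The proofs adapt three known devices. Eliminating one direction at a time goes back to proofs of the Darmois--Skitovich theorem \citep{KLR}; here the coefficients vary with the frequency. Confining a competing decomposition to a tangent space is a standard step for tensor decompositions \citep{CO}. Estimating an algebraic support from the kernel of a debiased moment matrix is studied by \citet{GMSS}.

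\section{Estimation}\label{sec:est}

\subsection{Sparse events}

Let $\lambda_1,\dots,\lambda_n$ be independent copies of $\lambda$. Given these, we observe independent Poisson processes $N_i$ with intensities $\epsilon\lambda_i$, where the exposure $\epsilon\in(0,1]$ is known. An unbiased estimator of a moment of order $r$ is
\begin{equation}\label{fact}
\frac1{n(2\pi\epsilon)^r}\sum_{i=1}^n\ \sum_{\text{distinct }t_1,\dots,t_r\in N_i}e^{-\ii(x_1t_1+\dots+x_rt_r)} .
\end{equation}
Collect these estimators in $\hat\m$. Let $\mathcal P(\Lambda,\delta)$ be the class of models with $|a_k|\le\Lambda$, $\|f_{k,m}\|_\infty\le\Lambda$ and $|\Delta(\theta,g)|\ge\delta$, where $\Delta$ is the polynomial \eqref{Delta} constructed in the proof of Theorem~\ref{thm:id}. Let $\hat\theta$ be the target of a model in this class that minimizes $\|\hat\m-\m(\theta,g)\|$ to within $1/n$.

\begin{theorem}\label{thm:rate}
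Fix $K\ge1$, $M\ge2$, $L\ge L_0$ and $\Lambda>0$. For every sufficiently small $\delta>0$, there are constants $c,C>0$ such that, for all $n\ge1$ and $\epsilon\in(0,1]$,
\[
c\min\Bigl\{1,\frac1{n\epsilon^{M+1}}\Bigr\}\le\inf_{\tilde\theta}\sup_{\mathcal P(\Lambda,\delta)}\E\,d(\tilde\theta,\theta)^2\le\sup_{\mathcal P(\Lambda,\delta)}\E\,d(\hat\theta,\theta)^2\le C\min\Bigl\{1,\frac1{n\epsilon^{M+1}}\Bigr\}.
\]
The infimum is over all estimators.
\end{theorem}

When the mean rates are bounded away from zero, the expected number of subjects with more than $M$ events is of order $n\epsilon^{M+1}$. The theorem therefore compares two ways of collecting more data. In the rate, doubling the exposure has the same effect as multiplying the number of subjects by $2^{M+1}$.

\subsection{Repeated trials without the Poisson assumption}

Spike trains show refractoriness and bursting, so it is useful to specify only their mean. Suppose that each of $n$ independent subjects is observed in $R$ trials. Given $\lambda_i$, the trials are independent point processes with mean intensity $\lambda_i$, and their counts have second moments at most a constant $C_0\ge1$. Their laws are otherwise unknown.

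\begin{corollary}\label{cor}
Take $K,M,L,\Lambda,\delta$ as in Theorem~\ref{thm:rate}. If $R\ge M+1$, there is an estimator with $\E\,d(\hat\theta,\theta)^2\le C/n$ uniformly over $\mathcal P(\Lambda,\delta)$ and the laws of the trials. If $R\le M$, two such models with $d(\theta,\theta')>0$ produce identically distributed data, so no estimator is consistent throughout the class.
\end{corollary}

\subsection{Estimation without genericity}

The exceptional set $\{\Delta=0\}$ may contain natural models, such as those with independent latencies, and it does contain those in which two clusters share a component. At a fixed Poisson exposure, higher moments give the parametric rate for these models as well. We use the following assumptions.
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item\label{A1} Each $\phi_{k,m}$ has at least $M$ non-zero values on $[L]$.
\item\label{A2} No two of $\theta_1,\dots,\theta_K$ agree up to permuting and shifting their components.
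\item\label{A3} Each cluster has positive probability, and its latency law is not concentrated on the zero set of a non-zero trigonometric polynomial.
\end{enumerate}
Assumption~\ref{A1} holds for large $L$ whenever the components are non-zero and each vanishes on an interval. Assumption~\ref{A3} holds for non-empty clusters with any joint latency densities, however small their supports.

For a one-cluster parameter $\vartheta$, let $\gamma_\vartheta(v)=(Y(x))_{|x|\le L}$ be the coefficient vector at latency $v$. Let $\p(y)$ list the monomials of degree at most $K(2L)^M$ in $y\in\C^{2L+1}$. The entries of $\Sigma=\E[\p(Y)\p(Y)^*]$ are moments, so \eqref{fact} gives an unbiased estimator $\hat\Sigma$. Let $\hat\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues below $n^{-1/4}$. Given a set $\mathcal C$ of targets, define
\begin{equation}\label{check}
\check\theta\in\operatorname*{arg\,min}_{\theta'\in\mathcal C}\ \max_{k\in[K]}\int_{\T^M}\bigl\|\hat\Pi\,\p(\gamma_{\theta'_k}(v))\bigr\|^2\,dv .
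\end{equation}

\begin{theorem}\label{thm:all}
Fix $K$, $M$, $L$ and $\epsilon$. Let $\mathcal C$ be a compact set of targets satisfying \ref{A1} and \ref{A2}. If $\theta\in\mathcal C$ and \ref{A3} holds, then $d(\check\theta,\theta)=O_P(n^{-1/2})$. The same conclusion holds when the labels and latencies are non-random and their empirical distribution converges weakly to a law satisfying \ref{A3}.
\end{theorem}

The last statement covers the formulation of \citet{ZC}, in which labels and latencies are fixed parameters. It needs only one trial per subject and no randomized stimulus times. Unlike Theorem~\ref{thm:rate}, it is a pointwise result.

\section{Discussion}\label{sec:disc}

We have determined how many events per subject are needed to separate $M$ generic components with dependent circular latencies. Several questions remain. First, the upper bounds apply to latencies with a short range, but the lower bounds use latencies spread over the whole circle. A known short range may lower the threshold. Second, we estimate a fixed number of Fourier coefficients. We do not obtain rates for growing $L$, for the cluster proportions, or for the latency laws. Third, $L_0$ and $\Delta$ are not explicit, and we make no claim that the estimators can be computed efficiently. We also do not analyze the alternating least squares estimator of \citet{ZC}. A practical algorithm that attains the rate in Theorem~\ref{thm:rate} would be valuable.

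\appendix
\begin{center}\huge Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:id}}

Put $J=KM$, and index the components by $j=(k,m)$. In Sections~\ref{s:box} and~\ref{s:steps}, we treat $b_k$, $\phi_j(x)$ for $0<|x|\le L$, and $g_k(h)$ as independent complex variables. By \eqref{mom}, $\m(\theta,g)$ is a polynomial map that is linear in $g$. We call the positions $p$ in \eqref{mom} \emph{slots}.

\subsection{Two dimension bounds}\label{s:box}

A \emph{box with step $D$} is a set $\B=B_0\times\dots\times B_M$, where the $B_p$ are pairwise disjoint subsets of $[-L,L]\setminus\{0\}$. Each $B_p$ consists of the integers of an interval that lie in prescribed residue classes modulo $D$. In all boxes used below, the coordinates of each point have a non-zero sum.

Let $e_0,\dots,e_M$ be the standard basis of $\Z^{M+1}$. A \emph{$(p,q)$-line} is a maximal set of points of $\B$ that differ by multiples of $e_p-e_q$. Let $V_{pq}$ be the space of functions on $\B$ whose restriction to each $(p,q)$-line is a linear combination of the $J$ functions $\phi_j(x_p)\phi_j(x_q)$. Let $V$ be the sum of the $V_{pq}$ over $\{p,q\}\ne\{0,1\}$.

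Let $F(x_0,\dots,x_M)$ denote the moments of order $M+1$ on $\B$, and let $F_0(s,x_2,\dots,x_M)$ denote moments of order $M$, with $s\ne0$. An assignment of $M+1$ slots to $M$ components that separates slots $0$ and $1$ must join another pair. Hence, for every $g$,
\begin{equation}\label{dec}
F-\sum_j\phi_j(x_0)\phi_j(x_1)H_j(x_0+x_1,x_2,\dots,x_M)\in V,\qquad F_0=\sum_j\phi_j(s)H_j .
\end{equation}
Here $H_j$ collects the terms of $F_0$ that assign $s$ to component $j$, with the factor $\phi_j(s)$ removed. We view $H_j$ as a function on the set of $(0,1)$-lines.

Lemma~\ref{lem:stencil} associates a finite set $E\ni0$ and polynomials $P_u$ with a set $\mathcal Q$ of pairs and a linear form $\psi$. If $x+DE\subset\B$, substitute $\phi_j(x_p+Dc)$ for the indeterminate $t_{p,j,c}$. Every $\Phi\in\sum_{\{p,q\}\in\mathcal Q}V_{pq}$ then satisfies
\begin{equation}\label{rec}
P_0^x\,\Phi(x)=-\sum_{u\in E\setminus\{0\}}P_u^x\,\Phi(x+Du),\qquad \psi(x+Du)<\psi(x).
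\end{equation}
Since the $B_p$ are disjoint, $P_0^x$ is a non-zero polynomial in $\phi$. We use two such recurrences. The \emph{first} uses all pairs except $\{0,1\}$, with $\psi(x)=\sum_{p\ge2}p\,x_p$. The \emph{second} uses all pairs, with $\psi(x)=-\sum_pp\,x_p$; its offsets satisfy $u_0\le0$. Let $\rho=\rho(K,M)$ bound the absolute values of the coordinates of all offsets. A coordinate is \emph{interior} if it is at least $D\rho$ from both ends of its interval, and a point is interior if all its coordinates are.

Let $\mathcal Y$ be the Zariski closure of the image of $\m$. Fix a non-empty Zariski open set $\mathcal O$ of pairs $(\theta,g)$ on which the following conditions hold.
\begin{enumerate}[label=(G\arabic*),ref=G\arabic*]
\item\label{G1} All $\phi_j(x)$ are non-zero, and the $J$ numbers $\phi_j(1)\phi_j(-1)$ are distinct.
\item\label{G2} In every box, the coefficients $P_0^x$ of both recurrences are non-zero, and the functions $\phi_j(x_0)\phi_j(x_1)$ are independent on any $J$ points of a $(0,1)$-line. The monomial matrices in Step~2 below have full rank.
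\item\label{G3} The point $\m(\theta,g)$ is a smooth point of $\mathcal Y$, and the differential of $\m$ at $(\theta,g)$ maps onto the tangent space there.
\end{enumerate}
The first two conditions exclude the zeros of finitely many non-zero polynomials. The third holds on a non-empty open set by generic smoothness in characteristic zero.

Now fix $(\theta,g),(\theta',g')\in\mathcal O$ with $\m(\theta,g)=\m(\theta',g')$. Each box below has a size parameter $w$, and constants in $O(\cdot)$ do not depend on $w$ or $L$. We call a dimension or codimension \emph{small} if it is $O(w^{M-1})$. Because $M\ge2$, a quantity of order $w$ is small.

\paragraph{Bound 1.} For each $(0,1)$-line $\ell$, let $U_\ell$ be a space of functions on $\ell$ of dimension at most $J+1$. Let $U=\bigoplus_\ell U_\ell$. Call $\ell$ \emph{good} if no non-zero element of $U_\ell$ vanishes at all interior points on $\ell$. Then
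\begin{equation}\label{b1}
\dim(U\cap V)\le(J+1)\cdot\#\{\text{lines that are not good}\}.
\end{equation}
To see this, suppose that a non-zero $\Phi\in U\cap V$ vanishes on all lines that are not good. The form $\psi$ of the first recurrence is constant on $(0,1)$-lines. Among the lines on which $\Phi$ is not zero, take one with least $\psi$. By \eqref{rec}, $\Phi$ vanishes at its interior points. The line is good, so this is a contradiction.

In the boxes of Steps~1, 3 and~5, all but $O(w^{M-1})$ lines have at least $J$ interior points. Thus \eqref{b1} and \ref{G2} imply that, in these boxes,
\begin{equation}\label{b1p}
\Bigl\{(H_j)_j:\ \sum_j\phi_j(x_0)\phi_j(x_1)H_j\in V\Bigr\}\quad\text{has small dimension.}
\end{equation}

\paragraph{Bound 2.} Consider any subcollection of the moments in $\m$ that involves $O(w)$ distinct frequencies. Then, for all $\tilde g$ in a subspace of small codimension,
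\begin{equation}\label{b2}
\m(\theta',\tilde g)=\m(\theta,\hat g)\ \text{ on this subcollection, for some }\hat g .
\end{equation}
Indeed, the line $t\mapsto\m(\theta',g'+t\tilde g)$ lies in $\mathcal Y$ and passes through $\m(\theta,g)$. By \ref{G3}, its direction $\m(\theta',\tilde g)$ equals some $\m(\theta,\hat g)$ plus a linear combination of the derivatives of $\m(\theta,g)$ in $\theta$. Only $O(w)$ of these derivatives are non-zero on the subcollection, which proves the claim.

\subsection{Comparison of the two parameters}\label{s:steps}

Fix a component $(k,m)$ of $\theta'$, and write $\phi'$ for its coefficients. Steps~1--4 show that $\phi'(x)=\tau^x\phi_j(x)$ for some $j$ and $\tau\neq0$. Step~5 recovers the clusters.

The constants are chosen in the following order. Step~4 needs a size $w_1$ that depends only on $K$ and $M$. Put $L_1=Mw_1+\rho$ and $D=L_1+1\ge3$. In the other steps, $w$ is an even integer that is large in terms of $K$, $M$ and $D$. Finally, put $L_0=(5M+2)w$.

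\paragraph{Step 1: most pair products lie in the true span.} Use the box with step $D$ given by
\[
B_0=\{x:|x|\le w,\ D\nmid x\},\quad B_1=\{x:|x-5w|\le w\},\quad B_p=\{x\in D\Z:|x-5pw|\le w\}
\]
for $p\ge2$. Consider the $(0,1)$-line with $x_0+x_1=s$ and remaining coordinates $x_2,\dots,x_M$. Let $h$ have $m$-th entry $s$ and other entries $x_2,\dots,x_M$, in this order. Let $\tilde g$ be the indicator of $(k,h)$.

We determine which assignments on $\B$ produce $h$. Every entry of $h$ exceeds $w$, so each component receives exactly one of the slots $1,\dots,M$. The sizes of the entries determine which one. Slot $0$ must join slot $1$, because the other entries of $h$ are multiples of $D$. By \ref{G1}, linear combinations of these indicators therefore give, under $\theta'$, exactly the moments
\begin{equation}\label{col}
F=\phi'(x_0)\phi'(x_1)H',\qquad F_0=\phi'(s)H',
\end{equation}
where $H'$ is an arbitrary function on the set of $(0,1)$-lines.

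Call $s$ \emph{regular} if there are numbers $\beta_j(s)$ such that
\begin{equation}\label{span}
\phi'(x)\phi'(y)=\sum_j\beta_j(s)\phi_j(x)\phi_j(y)\quad\text{for all interior }x\in B_0,\ y\in B_1\text{ with }x+y=s .
\end{equation}
Let $\nu$ be the number of sums that are not regular. Take $U_\ell$ to be the span of the functions $\phi_j(x_0)\phi_j(x_1)$, together with $\phi'(x_0)\phi'(x_1)$ if the sum of $\ell$ is not regular. Every line with at least $J$ interior points is good, so $U\cap V$ has small dimension by \eqref{b1}.

The functions $H'$ supported on lines with non-regular sums form a space of dimension at least $c\nu w^{M-1}$. By \eqref{b2} and \eqref{dec}, each $H'$ in a subspace of small codimension satisfies
\[
\phi'(x_0)\phi'(x_1)H'-\sum_j\phi_j(x_0)\phi_j(x_1)H_j\in U\cap V
\]
for some $(H_j)$. The left side determines $H'$ linearly, by the definition of a regular sum. Hence $\nu=O(1)$.

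\paragraph{Step 2: only one true component contributes.} Since $\nu=O(1)$, there are three regular sums $s_0,s_0+1,s_0+2$ with $|s_0-5w|=O(1)$. Take $x\equiv1\pmod D$ with $|x|\le w/2$, and put $y=s_0-x$. Expanding $\phi'(x)\phi'(x+1)\phi'(y)\phi'(y+1)$ by \eqref{span} in two ways gives
\begin{multline*}
\sum_{j,l}\beta_j(s_0)\beta_l(s_0+2)\,\phi_j(x)\phi_j(y)\phi_l(x+1)\phi_l(y+1)\\
=\sum_{j,l}\beta_j(s_0+1)\beta_l(s_0+1)\,\phi_j(x)\phi_j(y+1)\phi_l(x+1)\phi_l(y).
\end{multline*}
There are $2J^2-J$ distinct monomials in $\phi$ here, and only those with $j=l$ occur on both sides. Different values of $x$ involve disjoint sets of variables. For large $w$, the matrix of these monomials, with rows indexed by $x$, therefore has full column rank for generic $\phi$. This is the last requirement of \ref{G2}, imposed for every possible $s_0$. It follows that
\[
\beta_j(s_0)\beta_j(s_0+2)=\beta_j(s_0+1)^2,\qquad
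\beta_j(s_0)\beta_l(s_0+2)=\beta_j(s_0+1)\beta_l(s_0+1)=0\quad(j\neq l).
\]
As $\phi'$ has no zeros, some $\beta_j(s_0+1)$ is non-zero. On the three sums, this $\beta_j$ is a geometric progression with a ratio $\tau\ne0$, and every other $\beta_l$ vanishes.

Put $\alpha(x)=\tau^{-x}\phi'(x)/\phi_j(x)$. Then $\alpha(x)\alpha(y)$ takes one non-zero value on all interior pairs with these three sums. Consecutive elements $x<x'$ of $B_0\cap[-3w/4,3w/4]$ differ by at most two, so they share the partner $y=s_0-x$. Thus $\alpha$ equals a constant $\alpha_0$ on this set. Each $y$ with $|y-5w|\le w/2$ has a partner in that set, so $\alpha$ equals a constant $\alpha_1\ne0$ at all such $y$.

\paragraph{Step 3: the amplitude is correct.} Shrink the intervals of Step~1 to radius $w/2$, keeping their centers. Let $H'$ in \eqref{col} range over the functions supported on lines of this box with $|s-5w|\le w/2$. They form a space of dimension at least $cw^M$. On a subspace of small codimension, \eqref{b2} and \eqref{dec} apply. Put
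\[
\tilde H_l=H_l-\mathbf 1(l=j)\,\alpha_0\alpha_1\tau^sH' .
\]
The equation for $F$ shows that $(\tilde H_l)$ lies in the space \eqref{b1p}. The equation for $F_0$ reads
\[
\alpha_1(1-\alpha_0)\tau^s\phi_j(s)H'=\sum_l\phi_l(s)\tilde H_l .
\]
If $\alpha_0\neq1$, this confines $H'$ to a space of small dimension, which is impossible for large $w$. Hence $\alpha_0=1$. In particular, $\phi'(x)=\tau^x\phi_j(x)$ for $0<|x|\le L_1$.

\paragraph{Step 4: extension to all frequencies.} Suppose that $\phi'(x)=\tau^x\phi_j(x)$ for $0<x<x^*$, where $L_1<x^*\le L$. In this step the size is $w_1$, and we use the box with step one given by
\[
B_0=[x^*-\rho,x^*],\qquad B_p=\bigl((p-1)w_1,\,pw_1\bigr]\quad(p\ge1).
\]
Take a point $(x^*,x_1,\dots,x_M)$ on the face $x_0=x^*$. Let $\tilde g$ be the indicator of $(k,h)$, where $h$ has $m$-th entry $x^*+x_1$ and other entries $x_2,\dots,x_M$. An assignment that produces $h$ sends slot $0$ to component $m$, since the other entries are too small. It must send a second slot there too, and at least one slot to each other component. Hence it joins slots $0$ and $1$.

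The resulting $F$ is a non-zero multiple of $\phi'(x_0)\phi'(x_1)$ on the $(0,1)$-line through the chosen point, and is zero elsewhere. If $\phi'(x^*)\neq\tau^{x^*}\phi_j(x^*)$, then $F$ is congruent modulo $V_{01}$ to a non-zero multiple of the indicator of that point. By \eqref{b2} and \eqref{dec}, the elements of $V_{01}+V$ supported on the face then form a space of dimension at least $w_1^M-O(w_1)$.

On the other hand, the second recurrence applies at each point of the face at which $x_1,\dots,x_M$ are interior. By induction on $\psi$, an element of $V_{01}+V$ supported on the face is determined by its values at the other $O(w_1^{M-1})$ points of the face. This is a contradiction when $w_1$ is large in terms of $K$ and $M$. Induction on $x^*$, and the same argument with all signs reversed, give
\begin{equation}\label{same}
\phi'(x)=\tau^x\phi_j(x),\qquad 0<|x|\le L .
\end{equation}

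\paragraph{Step 5: clusters and mean rates.} Equation~\eqref{same} holds for every component of $\theta'$. By \ref{G1}, it matches the components of $\theta'$ bijectively with those of $\theta$. The factors $\tau^x$ can be absorbed into $\tilde g$. We may thus assume that both parameters use the same $\phi_1,\dots,\phi_J$, possibly grouped differently.

Use the box with step one and $B_p=(2pw,2pw+w]$, $0\le p\le M$. Let $A=\prod_{p\ge1}(B_p\setminus\{\min B_p\})$. For $x\in A$, let $S_j(x)$ be the sum of the terms in \eqref{mom} for $Y(x_1)\cdots Y(x_M)$, each multiplied by the number of slots it assigns to $j$. Then
\[
S_j=\sum_{p=1}^M\phi_j(x_p)H_j^{(p)},
\]
where $H_j^{(p)}$ is the function in \eqref{dec} for the pair $\{0,p\}$ in place of $\{0,1\}$. Let $Z(x)$ be the moment with frequencies $(0,x_1,\dots,x_M)$.

Apply \eqref{b2} to $F$ and $Z$. Unprimed functions refer to $(\theta,\hat g)$ and primed ones to $(\theta',\tilde g)$. Both parameters satisfy \eqref{dec} with the same spaces $V_{pq}$. Applying \eqref{b1p} to each pair $\{0,p\}$ shows that $S'_j-S_j$ lies in a fixed space of small dimension.

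The terms of order $M$ that put two slots on one component also lie in a fixed space of small dimension. Every remaining term uses each component of its cluster exactly once. Therefore, for components $j,l$ in the same cluster of $\theta$, the functions
\[
S'_j-S'_l\qquad\text{and}\qquad Z'-\sum_{k}b_k\,S'_{(k,1)}
\]
lie in a fixed space of small dimension. Here $(k,1)$ is the first component of cluster $k$ of $\theta$.

Now let $\tilde g$ be supported on $\{k'\}\times A$, for a cluster $k'$ of $\theta'$. Then $S'_j=T$ for $j$ in this cluster, $S'_j=0$ otherwise, and $Z'=b'_{k'}T$. As $\tilde g$ varies subject to \eqref{b2}, the function $T$ ranges over a space of dimension at least $(w-1)^M-O(w)$. Hence each cluster of $\theta$ is contained in cluster $k'$ or is disjoint from it. Since all clusters have $M$ components, $k'$ coincides with a cluster $k$ of $\theta$. The second function then gives $b'_{k'}=b_k$.

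\subsection{Proof of Statement~\ref{P1}}

For $x\in[L]$, put $\iota_x(\phi)=\phi(x)\phi(-1)^x$. This quantity is invariant under $\phi(x)\mapsto\tau^x\phi(x)$. Let $\Xi(\theta)$ be the vector of coefficients of the polynomial
\begin{equation}\label{chow}
\prod_{k\in[K]}\bigl(u_0+u_1b_k+\chi_k(t)\bigr),\qquad \chi_k(t)=\prod_{m\in[M]}\Bigl(t_0+\sum_{x\in[L]}t_x\,\iota_x(\phi_{k,m})\Bigr),
\end{equation}
in the indeterminates $u_0,u_1,t_0,\dots,t_L$. Steps~1--5 show that $\Xi$ is constant on the fibers of $\m$ in $\mathcal O$.

In characteristic zero, a regular function that is constant on the fibers of a dominant morphism of irreducible varieties is the pullback of a rational function \citep[AG.18.2]{Borel}. Hence there are a vector of polynomials $P$ and a polynomial $Q$, with $Q\circ\m\not\equiv0$, such that
\begin{equation}\label{rat}
Q(\m(\theta,g))\,\Xi(\theta)=P(\m(\theta,g)).
\end{equation}
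This is a polynomial identity, so it holds for all $(\theta,g)$, including those outside $\mathcal O$. Define
\begin{equation}\label{Delta}
\Delta(\theta,g)=Q(\m(\theta,g))\prod_j\iota_1(\phi_j)\prod_{j<l}\bigl(\iota_1(\phi_j)-\iota_1(\phi_l)\bigr).
\end{equation}
The points with $b_k$ real, $\phi_j(-x)=\overline{\phi_j(x)}$ and $g_k(-h)=\overline{g_k(h)}$ are Zariski dense. Thus $\Delta$ is a non-zero polynomial on the real parameter space.

If $\Delta(\theta,g)\neq0$ and another model has the same moments, then \eqref{rat} gives $\Xi(\theta')=\Xi(\theta)$. By unique factorization in \eqref{chow}, the mean rates and the vectors $\iota(\phi_{k,m})$ agree after relabeling. For a real component, $\iota_1=|\phi(1)|^2$. If this is positive, then $\iota_x/\iota_1^{x/2}$ is the $x$-th coefficient of the shift whose first coefficient is positive. Hence $d(\theta,\theta')=0$.

\subsection{Proof of Statement~\ref{P2}}\label{s:P2}

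We treat one cluster at a time. Write $\gamma(v)=\sum_m\gamma_m(v_m)$, where $\gamma_m(u)=(\phi_m(x)e^{-\ii xu})_{x\in[L]}\in\mathbb R^{2L}$. Since no coefficient is zero, the vectors $\gamma_m'(u)$, $u\in\T$, span $\mathbb R^{2L}$ for each $m$. If $P$ is a real polynomial of degree $r\in[M]$, then
\[
\partial_{v_1}\cdots\partial_{v_r}(P\circ\gamma)=D^rP\,[\gamma_1'(v_1),\dots,\gamma_r'(v_r)]\not\equiv0 .
\]
Thus no non-zero polynomial of degree at most $M$ vanishes on $\gamma(\T^M)$.

Let $\mathbf q_\phi(v)$ list the monomials of degree at most $M$ in $\gamma(v)$, including the constant. We have shown that $\Gamma_\phi=\int\mathbf q_\phi\mathbf q_\phi^\top dv$ is invertible. So is $\Gamma_{\phi'}$ for $\phi'$ near $\phi$. If $\kappa$ is the latency density of the cluster, put
\begin{equation}\label{newg}
\kappa'=\kappa+\mathbf q_{\phi'}^\top\,\Gamma_{\phi'}^{-1}\int(\mathbf q_\phi-\mathbf q_{\phi'})\,\kappa\,dv .
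\end{equation}
Then $\int\mathbf q_{\phi'}\kappa'=\int\mathbf q_\phi\kappa$ and $\|\kappa'-\kappa\|_\infty=O(\|\phi'-\phi\|)$. For $\phi'$ near $\phi$, the function $\kappa'$ is therefore a probability density that reproduces all moments of order at most $M$ within the cluster. Keep the cluster probabilities, the mean rates and the coefficients above frequency $L$ unchanged. The intensity remains positive, and the statement follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor}}

\paragraph{Stability.} We first show that any two models in $\mathcal P(\Lambda,\delta)$ satisfy
\begin{equation}\label{lip}
d(\theta,\theta')\le C\,\|\m(\theta,g)-\m(\theta',g')\| .
\end{equation}
All factors of \eqref{Delta} are bounded on the class, so each is also bounded away from zero. By \eqref{rat}, $\|\Xi(\theta)-\Xi(\theta')\|$ is at most a constant times the right side of \eqref{lip}. By compactness and the last paragraph of the proof of \ref{P1}, $d(\theta,\theta')$ tends to zero uniformly as $\|\Xi(\theta)-\Xi(\theta')\|$ does. Since $d$ is bounded, it suffices to consider targets that are already close after relabeling.

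Setting $u_0=u_1=0$ in \eqref{chow} gives $\chi=\prod_k\chi_k$. The numbers $-\iota_1(\phi_j)$ are the roots of $\chi(t_0,1,0,\dots,0)$. They are uniformly separated, so they are locally Lipschitz functions of $\Xi$, with a uniform constant. The same holds for $\iota_x(\phi_j)$, which equals $\partial_{t_x}\chi/\partial_{t_0}\chi$ at the corresponding root, and for $\iota_x/\iota_1^{x/2}$.

It remains to treat the mean rates. Let $t^{(k)}=(-\iota_1(\phi_{k,1}),1,0,\dots,0)$. At this point $\chi_k=0$, while the other $\chi_l$ are bounded away from zero. So $b_k$ is the ratio of the derivatives of \eqref{chow} in $u_1$ and in $u_0$ at $(0,0,t^{(k)})$, and the denominator is bounded away from zero. This proves \eqref{lip}.

\paragraph{Upper bound.} The factorial moment formula for Poisson processes shows that \eqref{fact} is unbiased. Its inner sum is bounded in modulus by the falling factorial $(N_i(\T))_r$, which has second moment $O(\epsilon^r)$. Hence $\E\|\hat\m-\m\|^2\le C/(n\epsilon^{M+1})$. By \eqref{lip} and the definition of $\hat\theta$,
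\[
d(\hat\theta,\theta)\le C\bigl(2\|\hat\m-\m\|+1/n\bigr).
\]
Since $d$ is bounded on the class, the upper bound follows.

\paragraph{Lower bound.} Take each $a_k$ close to $\min\{\Lambda/2,1/10\}$. Take the components to be small trigonometric polynomials of degree $L$ with mean zero, and take the density of $G$ close to uniform. The resulting vectors $(\theta,g)$ fill an open set. We can therefore fix such a model with $\Delta\neq0$ and with no zero coefficient on $[L]$. Let $\delta$ be smaller than its value of $|\Delta|$.

Multiply $\phi_{1,1}(\pm1)$ by $1+\eta$, and adjust the latency density by \eqref{newg}. For small $\eta\ge0$, this gives a model in $\mathcal P(\Lambda,\delta)$ with target $\theta^\eta$. We have $d(\theta^\eta,\theta^0)\ge c\eta$, because $\sum_j|\phi_j(1)|$ is Lipschitz with respect to $d$.

Relative to a Poisson process of constant intensity $\epsilon$, one subject with events $t_1,\dots,t_r$ has likelihood
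\[
\mathcal L_\eta=e^{2\pi\epsilon}\sum_k\mathbb P(z=k)\,e^{-2\pi\epsilon b_k}\,\E_\eta[\lambda(t_1)\cdots\lambda(t_r)\mid z=k].
\]
The intensity is a trigonometric polynomial of degree $L$, and its moments were matched within each cluster. So $\mathcal L_\eta=\mathcal L_0$ when $r\le M$. For $r>M$, the upper and lower bounds on $\lambda$ give $|\mathcal L_\eta-\mathcal L_0|\le C^r\eta$ and $\mathcal L_0\ge C^{-r}$. The chi-squared divergence for one subject is therefore at most
\[
\sum_{r>M}\frac{(2\pi\epsilon)^r}{r!}\,C^{3r}\eta^2\le C'\eta^2\epsilon^{M+1}.
\]
Take $\eta=c'\min\{1,(n\epsilon^{M+1})^{-1/2}\}$ with $c'$ small. The two laws of the sample are then within total variation distance $1/2$. Le Cam's two-point inequality gives the lower bound. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor}.} Suppose that $R\ge M+1$. Estimate a moment of order $r$ by averaging, over subjects, the product of $r$ empirical Fourier coefficients taken from $r$ different trials. This estimator is unbiased and has variance $O(1/n)$, so \eqref{lip} applies as before.

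Suppose that $R\le M$. Take the models $\theta^0$ and $\theta^\eta$ above, with $\eta>0$ fixed. In both, $\int\lambda=2\pi b_z<1$. Let each trial contain no event with probability $1-2\pi b_z$, and otherwise one event with density proportional to $\lambda$. Within a cluster, the joint law of the $R$ trials depends only on $b_z$ and on moments of order at most $R$. It is thus the same in both models. \hfill$\square$

\section{Proof of Theorem~\ref{thm:all}}

Let $\mathcal X_\vartheta$ be the Zariski closure of $\gamma_\vartheta(\C^M)$. It is irreducible, and under \ref{A1} it has dimension $M$ by Lemma~\ref{lem:rigid}. Put $\mathcal X=\bigcup_k\mathcal X_{\theta_k}$. The $K$ varieties in this union are distinct, by \ref{A2} and the same lemma.

We use two classical facts. First, $M$ Laurent polynomials with exponents in a lattice polytope have at most $M!$ times its volume isolated common zeros in $(\C\setminus\{0\})^M$ \citep{Bern}. Applied to the cross-polytope of radius $L$, this gives $\deg\mathcal X_\vartheta\le(2L)^M$. Second, an irreducible variety of degree $e$ is the common zero set of the polynomials of degree at most $e$ that vanish on it, and their differentials cut out its tangent space at each smooth point. This follows by taking cones over the variety \citep[proof of Theorem~1]{Mum}. Taking products, we see that the polynomials of degree at most $K(2L)^M$ that vanish on $\mathcal X$ cut out $\mathcal X$. They also cut out its tangent space at a general point of each $\mathcal X_{\theta_k}$.

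A vector $c$ lies in $\ker\Sigma$ exactly when $c^*\p(Y)=0$ almost surely. By \ref{A3}, this means that $c^*\p$ vanishes on $\mathcal X$. Let $\Pi$ project onto $\ker\Sigma$, and put
\[
\mathcal R(\vartheta)=\bigl\|\Pi\,\p(\gamma_\vartheta(\cdot))\bigr\|_{L^2(\T^M)} .
\]
If $\vartheta$ satisfies \ref{A1} and $\mathcal R(\vartheta)=0$, then $\mathcal X_\vartheta\subset\mathcal X$. Comparing dimensions gives $\mathcal X_\vartheta=\mathcal X_{\theta_k}$ for some $k$. By Lemma~\ref{lem:rigid}(ii), $\vartheta$ lies in the orbit of $\theta_k$ under shifts and permutations.

Next, suppose that the derivative of $\vartheta\mapsto\Pi\,\p(\gamma_\vartheta(\cdot))$ at $\theta_k$ vanishes in a direction $\dot\vartheta$. Then $\gamma_{\dot\vartheta}(v)$ is tangent to $\mathcal X_{\theta_k}$ at $\gamma_{\theta_k}(v)$ for general $v$. By Lemma~\ref{lem:rigid}(iii), $\dot\vartheta$ is tangent to the orbit. The orbits are compact manifolds, and $\mathcal R$ is invariant under shifts and permutations. Taylor's formula near the orbits and compactness elsewhere give
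\begin{equation}\label{growth}
\mathcal R(\theta'_l)\ge c\min_k\operatorname{dist}(\theta'_l,\text{orbit of }\theta_k)\qquad(\theta'\in\mathcal C,\ l\in[K]).
\end{equation}

We have $\hat\Sigma-\Sigma=O_P(n^{-1/2})$, and the non-zero eigenvalues of $\Sigma$ are fixed. Hence $\hat\Pi-\Pi=O_P(n^{-1/2})$. Since $\mathcal R(\theta_k)=0$, definition \eqref{check} gives $\max_l\mathcal R(\check\theta_l)=O_P(n^{-1/2})$. By \eqref{growth}, each estimated cluster is within $O_P(n^{-1/2})$ of a true orbit. By \ref{A2} and compactness, the $K$ orbits of any element of $\mathcal C$ are uniformly separated. The matching is therefore bijective with probability tending to one.

For non-random labels and latencies, replace $\Sigma$ by $\Sigma_n=n^{-1}\sum_i\p(Y_i)\p(Y_i)^*$. Its kernel contains $\ker\Sigma$, and $\Sigma_n\to\Sigma$. For large $n$, the kernels thus agree and the other eigenvalues are bounded below. Since $\hat\Sigma-\Sigma_n=O_P(n^{-1/2})$, the same argument applies. \hfill$\square$

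\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:stencil}
Let $\mathcal Q$ be a set of pairs in $\{0,\dots,M\}$, and let $\psi$ be a real linear form with $\psi(e_p)\neq\psi(e_q)$ for $\{p,q\}\in\mathcal Q$. Choose $\omega_{pq}=\pm(e_p-e_q)$ with $\psi(\omega_{pq})<0$. There is a finite set $E\ni0$ of non-negative integer combinations of the $\omega_{pq}$, and there are polynomials $(P_u)_{u\in E}$ in indeterminates $\{t_{p,j,u_p}:0\le p\le M,\ j\in[J],\ u\in E\}$, such that $P_0\neq0$ and
\begin{equation}\label{kill}
\sum_{u\in E\cap\ell}P_u\,t_{p,j,u_p}\,t_{q,j,u_q}=0
\end{equation}
for every $\{p,q\}\in\mathcal Q$, every $j\in[J]$ and every line $\ell$ parallel to $\omega_{pq}$.
\end{lemma}

\begin{proof}
Allow all indeterminates $t_{p,j,c}$, $c\in\Z$, for the moment. For $y\in\Z^{M+1}$, let $\sigma^y$ replace $t_{p,j,c}$ by $t_{p,j,c+y_p}$. Define the translate of a family by $(T^yP)_u=\sigma^y(P_{u-y})$. For a given pair, condition \eqref{kill} is preserved by translation and by linear combinations with polynomial coefficients.

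Start with $E=\{0\}$ and $P_0=1$, and add the pairs one at a time. Let $\omega$ be the direction of the next pair. All translates $T^{r\omega}P$, $r\ge0$, are supported on the same lines parallel to $\omega$, and there are at most $|E|$ of these lines. The new pair thus imposes at most $J|E|$ linear conditions on
\[
\sum_{r=0}^{J|E|}c_r\,T^{r\omega}P .
\]
They have a non-zero solution in polynomials $c_r$. Let $r_0$ be the least index with $c_{r_0}\neq0$. The value of the combination at $r_0\omega$ is $c_{r_0}\sigma^{r_0\omega}(P_0)\neq0$, because the later translates are supported where $\psi$ is smaller. Applying $T^{-r_0\omega}$ gives the next family.

At the end, replace every indeterminate not listed in the statement by a constant, chosen so that $P_0$ remains non-zero. This preserves \eqref{kill}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\vartheta=(b,(\phi_m))$ and $\tilde\vartheta=(\tilde b,(\tilde\phi_m))$ be real one-cluster parameters satisfying \ref{A1}. Put $\gamma_m(u)=(\phi_m(x)e^{-\ii xu})_{0<|x|\le L}$.
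\begin{enumerate}[label=(\roman*)]
\item The $2M$ vectors $\gamma_m'(v_m),\gamma_m''(v_m)$ are linearly independent for general $v\in\C^M$. In particular, $\dim\mathcal X_\vartheta=M$.
\item If $\mathcal X_{\tilde\vartheta}=\mathcal X_\vartheta$, then $\tilde\vartheta$ and $\vartheta$ agree up to a permutation and real shifts.
\item Let $\dot\vartheta=(\dot b,(\dot\phi_m))$ be a real direction such that $\gamma_{\dot\vartheta}(v)$ is tangent to $\mathcal X_\vartheta$ at $\gamma_\vartheta(v)$ for general $v$. Then $\dot b=0$ and $\dot\phi_m(x)=-\ii x\beta_m\phi_m(x)$ for real constants $\beta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $\phi_m$ is non-zero at $2M$ or more frequencies with $0<|x|\le L$. For $m=1,\dots,M$ in turn, choose the two largest such frequencies that have not yet been chosen. Expand the minor on these $2M$ frequencies along the pairs $(\gamma_m',\gamma_m'')$. Assigning frequencies $x,y$ to $m$ contributes a constant multiple of
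\[
xy(y-x)\phi_m(x)\phi_m(y)\,\zeta_m^{x+y},\qquad\zeta_m=e^{-\ii v_m}.
\]
Among the non-zero terms, the chosen assignment alone gives the lexicographically largest monomial in $\zeta$. So the minor is not identically zero.

(ii) The coordinate $x=0$ gives $\tilde b=b$. Near a general point of the variety, both parametrizations are locally biholomorphic. Thus $\gamma_{\tilde\vartheta}(\tilde v)=\gamma_\vartheta(v(\tilde v))$ for a local biholomorphism $v(\tilde v)$, and we may assume that (i) holds on its range. Differentiating in two different coordinates $\tilde v_p,\tilde v_q$ gives
\[
0=\sum_m\bigl\{\gamma_m''\,\partial_pv_m\,\partial_qv_m+\gamma_m'\,\partial_p\partial_qv_m\bigr\}.
\]
By (i), each $v_m$ depends on only one coordinate of $\tilde v$. After a permutation, that coordinate is $\tilde v_m$. Differentiating once then gives
\[
\tilde\phi_m(x)e^{-\ii x\tilde v_m}=\phi_m(x)e^{-\ii xv_m}\,\frac{dv_m}{d\tilde v_m}.
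\]
Choose $x$ with $\phi_m(x)\neq0$, and divide the equations at $x$ and $-x$. We find that $e^{2\ii x(v_m-\tilde v_m)}$ is a constant of modulus one. So $v_m-\tilde v_m$ is a real constant, and the displayed equation proves the claim.

(iii) The coordinate $x=0$ gives $\dot b=0$. On an open set, $\sum_m\dot\gamma_m(v_m)=\sum_m\beta_m(v)\gamma_m'(v_m)$ with holomorphic $\beta_m$, where $\dot\gamma_m$ is the curve of $\dot\phi_m$. Differentiating in two different coordinates and using (i) shows that $\beta_m$ depends only on $v_m$. Differentiating in $v_m$ then gives
\[
\dot\phi_m(x)=\bigl(-\ii x\beta_m(v_m)+\beta_m'(v_m)\bigr)\phi_m(x).
\]
Choose $x$ with $\phi_m(x)\ne0$. Dividing by $\phi_m(\pm x)$ and subtracting the equations at $x$ and $-x$ shows that $\beta_m$ is a real constant.
\end{proof}

\end{document}
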